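# Strong well-posedness of behavioral singular control problems with Gaussian noise and log-concave payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-fuel singular control problems whose payoff is a bounded, upper semicontinuous, log-concave function of a Gaussian input and of the control. Such problems are generally not concave. Under an interior-point condition, we prove that an optimal control exists in the filtration of the driving Brownian motion. All optimal controls, however randomized, give the same payoff almost surely, and the payoffs of every maximizing sequence converge to it. No Markov property, nondegeneracy or smoothness is required. For storage management with Gaussian demand and convex costs, this covers goal reaching and the loss-averse exponential value function of prospect theory without probability weighting. Among bounded monotone utilities normalized to have infimum zero, log-concavity is necessary and sufficient for uniqueness of the optimal payoff in all such models. With non-Gaussian demand, an optimum may fail to exist even with an initial lottery, which disproves a recent existence theorem.

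**Keywords:** Singular stochastic control, Strong solutions, Inventory management, Prospect theory, Prékopa–Leindler inequality

**MSC Classification:** 49J55, 60G15, 90B05, 93E20

## 1 Introduction

Singular stochastic control goes back to problems of spacecraft guidance [2], finite-fuel tracking [3] and storage management [4]. When the expectation of a convex cost is minimized, existence is well understood. Averaging a control over its external randomness can only lower the expected cost, so an optimizer can be found in the filtration of the noise. A general theorem of this type is due to Li and Žitković [5].

Behavioral preferences destroy this argument. A manager may maximize the probability of staying within a budget, or may seek risk in the domain of losses, as in prospect theory [6]. Averaging can then be harmful. Compactness methods still give optimal controls on an enlarged stochastic basis [7–9], and particular nonconvex problems have been solved explicitly [10]. However, a control on an enlarged basis need not be a mixture of rules based on the observed noise; see [13, Section 5].

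Sidorenko [1] introduced the behavioral storage problem. Following the method of Chau and Rásonyi [11, 12], he stated that an optimum exists once the filtration is enlarged by one independent uniform variable. For an expected utility, this variable can be frozen, so the statement amounts to existence without any randomization. We show that it fails in that generality (Theorem 10). The question is therefore which nonconcave problems have an optimal rule that the manager can implement.

Our main result, Theorem 6, gives a general class. Suppose that the total variation of the controls is bounded and that the payoff is bounded, upper semicontinuous and jointly log-concave in a Gaussian input and the control. Under an interior-point condition, a non-randomized optimal control exists, the optimal payoff is unique as a random variable, and the payoffs of all maximizing sequences converge to it. The payoff may be discontinuous and path-dependent, the dimension is arbitrary, and the input need not be a semimartingale. We are not aware of an earlier strong existence theorem for this class, even for multidimensional goal reaching with Brownian demand.

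In storage problems with Gaussian demand and convex costs, log-concavity of the normalized utility is exactly the condition for uniqueness in every model (Theorems 8 and 9). For the exponential value function of prospect theory, this condition is loss aversion. Probability weighting is covered only in the special cases of Examples 2 and 4. General inverse-S weighting, unbounded power utilities and the portfolio problem of [1] are outside our scope.

Dynamic programming in discrete time preserves log-concavity by Prékopa's theorem [16]; see Vinod and Oishi [17, Theorem 8]. The link between such inequalities and stochastic control goes back to Borell [18]. We also use the Yamada–Watanabe coupling [19], the projection argument of [5], and Le Gall's device of integrating along the segment between two solutions [20]. The new step is the proof of pathwise uniqueness. We amplify the noise slightly after the time at which two optimal payoffs would separate. This bounds the curvature of an approximate value function, and the curvature in turn bounds the separation.

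Section 2 contains the general results, and Section 3 applies them to storage management. Section 4 shows what fails without log-concavity or Gaussianity. The longer proofs are in Section 5, and two standard facts about controls are proved in the Appendix.

## 2 General setting

Fix $T,K>0$ and $m,d\in\mathbb N$. Let $Y$ be an $\mathbb R^m$-valued Brownian motion on $[0,T]$ with augmented filtration $\mathbb F=(\mathcal F_t)$. The input is $X=\phi(Y)$, where $\phi$ is a Borel map into a separable Banach space $\mathcal E$.

Let $\mathcal V$ be the set of right-continuous, componentwise nondecreasing functions $l:[0,T]\to\mathbb R^d_+$ with $|l(T)|_1\le K$. We put $l(0-)=0$. Two-sided controls are represented by differences of components. By Helly's theorem, the convex set $\mathcal V$ is compact for the norm
$$
\|l\|=\int_0^T|l(t)|_1\,dt+|l(T)|_1 ,
$$
which induces on $\mathcal V$ the Meyer–Zheng topology [22] used in [1].

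**Definition 1.** A *control* is an adapted process $L$ with paths in $\mathcal V$, defined on any stochastic basis whose filtration $\mathbb H=(\mathcal H_t)$ satisfies the usual conditions and for which $Y$ is an $\mathbb H$-Brownian motion. It is *pure* if it is $\mathbb F$-adapted.

A pure control is a Borel function of $Y$, so it can be used on every such basis. The controls of [1] are adapted to $\mathbb G=(\mathcal F_t\vee\sigma(\xi))$, where $\xi$ is uniform and independent of $Y$. They form an intermediate class.

Given a payoff $f:\mathcal E\times\mathcal V\to[0,1]$, consider
$$
V:=\sup_L \mathbf E f(X,L), \tag{1}
$$
where the supremum is taken over all controls on all bases.

**Assumption 2.** The pair $(Y,X)$ is jointly Gaussian.

**Assumption 3.** The function $f$ is upper semicontinuous and log-concave. That is, $F:=-\log f$ is a lower semicontinuous convex function with values in $[0,\infty]$.

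**Assumption 4.** There are $\rho>0$, $l_0\in\mathcal V$ and a point $x_0$ in the support of $X$ such that $f(x,l_0)\ge\rho$ whenever $\|x-x_0\|\le2\rho$.

The key fact is pathwise uniqueness of the payoff. It is proved in Section 5.1.

**Theorem 5.** *Let Assumptions 2–4 hold. If $L^0$ and $L^1$ are optimal controls on the same basis, with the same $Y$, then $f(X,L^0)=f(X,L^1)$ a.s.*

Our main result follows from it.

**Theorem 6.** *Let Assumptions 2–4 hold. Then:*

*(i) the supremum in (1) is attained by a pure control $L^\dagger$;*

*(ii) every optimal control $L$ satisfies $f(X,L)=f(X,L^\dagger)$ a.s.;*

*(iii) if $\mathbf Ef(X,L^n)\to V$, then $\mathbf E|f(X,L^n)-f(X,L^\dagger)|\to0$.*

*Proof.* By Lemma 14 and upper semicontinuity, there is an optimal control $L$. Let $Q(Y,dl)$ be its conditional law given $Y$. By Lemma 15, two conditionally independent copies of $L$ are optimal controls on a common basis. By Theorem 5 their payoffs agree. Hence, almost surely, $f(X,\cdot)$ is $Q(Y,\cdot)$-a.e. equal to a constant $c(Y)$.

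The set $\{l:f(X,l)\ge c(Y)\}$ is closed and convex, so it contains the barycenter $L^\dagger=\int l\,Q(Y,dl)$. This is a pure control by Lemma 15, which proves (i). Theorem 5 now gives (ii).

For (iii), apply Lemma 14 to any subsequence, with $U^n=(f(X,L^n),f(X,L^\dagger))$. The limit $(Y,X,L,U)$ satisfies $U_2=f(X,L^\dagger)$, because the law of $(Y,U^n_2)$ does not depend on $n$. Upper semicontinuity gives $U_1\le f(X,L)$, while $\mathbf EU_1=V$. Thus $L$ is optimal and $U_1=f(X,L)=U_2$. Therefore $\mathbf E|U^n_1-U^n_2|\to0$ along a further subsequence, which proves (iii). ∎

The theorem also applies to controls with bounded rates.

**Example 1 (Staying in a Convex Tube).** Let
$$
dZ_t=(BZ_t+\alpha_t)\,dt+\Sigma\,dY_t
$$
in $\mathbb R^d$, with deterministic $Z_0$ and arbitrary matrices $B,\Sigma$. The process $\alpha$ takes values in a compact convex set $\mathbb A$. We maximize $P(Z_t\in\mathcal K_t\text{ for all }t)$, where the sets $\mathcal K_t$ are closed and convex. This is a continuous-time version of the problem in [17]. Suppose that some control achieves $\inf_t\operatorname{dist}(Z_t,\mathbb R^d\setminus\mathcal K_t)>0$ with positive probability. Then an optimal $\mathbb F$-progressive $\alpha$ exists, and all optimal controls succeed on the same event, up to null sets.

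Indeed, after a translation we may assume $\mathbb A\subset\mathbb R^d_+$. Put $L=\int_0^\cdot\alpha_t\,dt$ and $K\ge T\max_{\mathbb A}|\cdot|_1$. Then $Z$ is a continuous Gaussian process $X$ plus a linear function of $L$. Apply Theorem 6 to the indicator of the closed convex set of pairs $(x,l)$ for which $l$ is the primitive of an $\mathbb A$-valued function and the trajectory stays in the tube. Let $\alpha_t$ be the left derivative of $L^\dagger$ when it exists and belongs to $\mathbb A$, and a fixed point of $\mathbb A$ otherwise. This reproduces $L^\dagger$ on the event of success.

## 3 Behavioral storage management problem

We use the model of [1, Section 4], with convex holding costs in place of bounded ones. The demand $X$ is a continuous $\mathbb F$-adapted process in $\mathbb R^k$, and $\mathcal E=C([0,T],\mathbb R^k)$. For a $k\times d$ matrix $A$, the storage level and the total cost are
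$$
Z_t=X_t+AL_t,\qquad
W^L=\int_0^T g(t,Z_t)\,dt+\int_{[0,T]}h(t)\,dL_t+G(Z_T).
$$
The functions $g$, $h$ and $G$ are continuous and nonnegative. Replenishment and disposal are different components of $L$. The benchmark is $\zeta(X)$, where $\zeta:\mathcal E\to\mathbb R$ is continuous.

A *normalized utility* is a nondecreasing right-continuous function $u:\mathbb R\to[0,1]$ with $u(-\infty)=0$. Every bounded nondecreasing upper semicontinuous utility takes this form after a positive affine transformation. The problem is
$$
\sup_L\ \mathbf E\,u\big(\zeta(X)-W^L\big). \tag{2}
$$

**Assumption 7.**

(a) The pair $(Y,X)$ is jointly Gaussian.

(b) The functions $g(t,\cdot)$ and $G$ are convex, and $\zeta$ is concave.

(c) For some control $L$ and some $\varepsilon>0$, we have $\mathbf Eu(\zeta(X)-W^L-\varepsilon)>0$.

Condition (a) allows Brownian, Ornstein–Uhlenbeck and fractional Brownian demand, the last through its Volterra representation. Condition (c) is automatic if $u>0$.

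**Theorem 8.** *Let $u$ be a log-concave normalized utility and let Assumption 7 hold. Then all conclusions of Theorem 6 hold for problem (2).*

*If, in addition, $u$ is strictly increasing and each $g(t,\cdot)$ is strictly convex, then all optimal controls have the same storage path $Z^\dagger$ on $[0,T)$. In that case $\mathbf E\int_0^T|Z^n_t-Z^\dagger_t|\,dt\to0$ along every maximizing sequence.*

*Proof.* Write $W^L=\Theta(X,L)$. The function $\Theta$ is convex. It is continuous by dominated convergence and because convergence in $\mathcal V$ implies weak convergence of the measures $dl$. Hence $f=u(\zeta-\Theta)$ satisfies Assumption 3. By (c), there are $l_0\in\mathcal V$ and $x_0$ in the support of $X$ with $u(\zeta(x_0)-\Theta(x_0,l_0)-\varepsilon)>0$. Continuity gives Assumption 4, so Theorem 6 applies.

Under the additional conditions, any optimal $L$ satisfies $W^L=W^{L^\dagger}$. The cost of $(L+L^\dagger)/2$ is no larger, and it is strictly smaller wherever the two storage paths differ on $[0,T)$. That event is therefore null. For the last assertion, apply Lemma 14 with $U^n=L^\dagger$ and note that every limit control is optimal. ∎

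**Example 2 (Goal Reaching).** Let $\zeta$ be constant and $u=\mathbf 1_{[0,\infty)}$. Assume (a), (b) and that $P(W^L<\zeta)>0$ for some control. Then $P(W^L\le\zeta)$ is maximized by a pure control, and all optimal controls meet the budget on the same event, up to null sets. Applying a strictly increasing distortion to this probability does not change the optimizers.

**Example 3 (Prospect Theory).** For $c_\pm,\gamma_\pm>0$, consider the exponential value function [21]
$$
U(x)=\begin{cases}c_+(1-e^{-\gamma_+x}),&x\ge0,\\ -c_-(1-e^{\gamma_-x}),&x<0.\end{cases}
$$
It is strictly convex on losses. Its normalization is $u=(U+c_-)/(c_++c_-)$. The function $\log u$ is linear with slope $\gamma_-$ on $(-\infty,0]$. On $[0,\infty)$ it is concave with initial slope $c_+\gamma_+/c_-$. Thus $u$ is log-concave exactly when
$$
U'(0+)\le U'(0-), \tag{3}
$$
which is loss aversion in the weak sense. Under (3), Theorem 8 applies to every model satisfying (a) and (b).

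**Example 4 (Pessimistic Probability Weighting).** Let $u$ be a continuous normalized utility that vanishes on $(-\infty,\underline x]$ and is concave on $[\underline x,\infty)$. Let $w$ be a convex, continuously differentiable probability distortion. Under Assumption 7, the functional
$$
\mathcal I(L)=\int_0^1w(q_L(y))\,dy,\qquad q_L(y)=P\big(u(\zeta(X)-W^L)>y\big),
$$
has a pure maximizer.

Indeed, Lemma 14 gives a maximizing control $L^*$. The function $\varphi(z)=\int_0^zw'(q_{L^*}(y))\,dy$ is concave and nondecreasing. Convexity of $w$ yields
$$
\mathcal I(L)-\mathcal I(L^*)\ge \mathbf E(\varphi\circ u)(\zeta(X)-W^L)-\mathbf E(\varphi\circ u)(\zeta(X)-W^{L^*}).
$$
If $\varphi\equiv0$, every control is optimal. Otherwise $\varphi\circ u$ is log-concave and is positive wherever $u$ is. Theorem 8 then gives a pure control for which the right-hand side is nonnegative.

## 4 The role of the assumptions

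The condition on preferences is sharp for uniqueness.

**Theorem 9.** *Let $u$ be a normalized utility. The optimal payoff is a.s. unique in every storage problem satisfying Assumption 7 if and only if $u$ is log-concave.*

In particular, loss aversion (3) is necessary and sufficient for this property within the family of Example 3. We do not know whether pure optimizers can fail to exist under Assumption 7 when $u$ is not log-concave.

Without Gaussianity, existence itself fails.

**Theorem 10.** *There is a storage problem with bounded continuous $\mathbb F$-adapted demand, satisfying Assumption 7(b),(c) with $\zeta=1$ and $u(x)=\min(x^+,1)$, in which the supremum over $\mathbb G$-adapted controls is not attained. The supremum is still not attained after $g$ and $G$ are replaced by $\min(g,1)$ and $\min(G,1)$.*

The truncated problem is an instance of [1, Example 7] with identity distortions, $U_+(x)=\min(x,1)$ and $U_-=0$. Hence Theorems 6, 7 and 26 of [1] do not hold as stated. The adaptedness argument there needs the future increments of $Y$ to be independent of the control, the past of $Y$ and $\xi$ jointly. Only independence from the control is verified.

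## 5 Proofs

### 5.1 Proof of Theorem 5

We work with approximate value functions that are smooth in the directions of the noise. The final estimates will not depend on their smoothness.

**Approximation of the input.** For $n\in\mathbb N$, put $t_j=jT2^{-n}$ and $X^n=\mathbf E[X\mid Y_{t_1},\dots,Y_{t_{2^n}}]$. By Assumption 2,
$$
X^n=\mathbf EX+\sum_j\kappa_j(Y_{t_{j+1}}-Y_{t_j})
$$
for deterministic linear maps $\kappa_j:\mathbb R^m\to\mathcal E$. Put
$$
M^n_t=\mathbf EX+\sum_j\kappa_j(Y_{t\wedge t_{j+1}}-Y_{t\wedge t_j}).
$$
By Fernique's theorem and martingale convergence, $X^n\to X$ in $L^2(P;\mathcal E)$. By Doob's inequality, there is a continuous $\mathbb F$-adapted process $M$ with $\mathbf E\sup_t\|M^n_t-M_t\|^2\to0$.

Choose positive numbers $\Lambda_n\uparrow\infty$ so slowly that
$$
\varepsilon_n:=\Lambda_n\big(\|X-X^n\|+KT2^{-n}\big)\to0\quad\text{in }L^1 .
$$
Let $\eta^n_t=\mathbf E[\varepsilon_n\mid\mathcal F_t]$. This is a continuous martingale on every basis of Definition 1, and $\sup_t\eta^n_t\to0$ in probability.

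**Approximation of the payoff.** Equip $\mathcal E\times\mathcal V$ with the sum of the two norms and set
$$
F_n(z)=\inf_{z'}\{F(z')+\Lambda_n\|z-z'\|\}.
$$
These functions are convex and $\Lambda_n$-Lipschitz, and $0\le F_n\uparrow F$. Define
$$
f_{n,r}(x,l)=\sup_{\|x'\|\le r}e^{-F_n(x+x',l)}\quad(r\ge0),\qquad
f_{n,-\rho}(x,l)=\inf_{\|x'\|\le\rho}e^{-F_n(x+x',l)}.
$$
Their logarithms are concave and $\Lambda_n$-Lipschitz.

**Value functions.** Let
$$
\mathcal V_j(l)=\{l+c\mathbf 1_{[t_j,T]}:c\in\mathbb R^d_+\}\cap\mathcal V .
$$
This correspondence is continuous and compact-valued, and its graph is convex. For $r\ge0$ or $r=-\rho$, define $v=v^{n,r}$ by backward recursion from $v_T=f_{n,r}$:
$$
\hat v_j(x,l)=\max_{l'\in\mathcal V_j(l)}v_{t_j}(x,l'),
$$
$$
v_t(x,l)=\mathbf E\,\hat v_{j+1}\big(x+\kappa_j(Y_{t_{j+1}}-Y_t),\,l\big),\qquad t_j\le t<t_{j+1}.
$$
Put $V^{n,r}=\hat v_0(\mathbf EX,0)$.

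By induction, these functions are continuous in $(x,l)$, take values in $(0,1]$, and have logarithms that are $\Lambda_n$-Lipschitz in $x$. On $[t_j,t_{j+1})\times\mathbb R^m$, the function $(t,y)\mapsto v_t(x+\kappa_jy,l)$ is a smooth solution of
$$
(\partial_t+\tfrac12\Delta_y)v=0. \tag{4}
$$
Selecting the maximizers measurably gives a pure control $L$ with $\mathbf Ef_{n,r}(X^n,L)=V^{n,r}$.

For any control $L$, let $L^{[t]}$ be the path $t'\mapsto L_{\lfloor t'\wedge t\rfloor}$, where $\lfloor\cdot\rfloor$ rounds down to the grid. Then $\|L-L^{[T]}\|\le KT2^{-n}$. For fixed $x'\in\mathcal E$, the process
$$
v_t(M^n_t+x',L^{[t]}) \tag{5}
$$
evolves as a stochastic integral against $Y$ between grid points, by (4). At grid points it can only jump down. It is therefore a bounded càdlàg supermartingale. For $x'=0$, its initial value is at most $V^{n,r}$.

**Lemma 11.** *Let $L$ be a control, $p_t=\mathbf E[f(X,L)\mid\mathcal H_t]$ and $r\ge0$. Almost surely,*
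$$
v^{n,r}_t(M^n_t+x',L^{[t]})\ge p_t-\eta^n_t\qquad\text{for all }t\text{ and all }\|x'\|\le r. \tag{6}
$$

*Proof.* For $\|x'\|\le r$, the terminal value of (5) is at least
$$
e^{-F_n(X^n,L^{[T]})}\ge f(X,L)e^{-\varepsilon_n}\ge f(X,L)-\varepsilon_n .
$$
The supermartingale property gives (6) for fixed $t$ and $x'$. Right-continuity in $t$, continuity in $x'$ and separability give it simultaneously. ∎

**Lemma 12.** *Each $v_t^{n,r}$ is log-concave on $\mathcal E\times\mathcal V$. There is a constant $C_0$ such that*
$$
\limsup_{n\to\infty}V^{n,r}\le V+C_0r\qquad\text{for every }r\ge0. \tag{7}
$$

*Proof.* Fix $\lambda\in(0,1)$. For three nonnegative functions, consider the relation
$$
\varphi\big((1-\lambda)z+\lambda z'\big)\ge\varphi_0(z)^{1-\lambda}\varphi_1(z')^\lambda\qquad\text{for all }z,z'. \tag{8}
$$
The Prékopa–Leindler inequality [16] states that, for Borel functions on $\mathbb R^m$, relation (8) implies $\int\varphi\ge(\int\varphi_0)^{1-\lambda}(\int\varphi_1)^\lambda$. Gaussian densities are log-concave, so the expectation step of the recursion preserves (8). The maximization step preserves it because $\mathcal V_j$ has a convex graph. Taking all three functions equal to $f_{n,r}$ proves log-concavity.

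Next let $r=0$, and let $L^n$ be pure controls attaining $V^{n,0}$. For $i\le n$,
$$
V^{n,0}\le\mathbf Ee^{-F_i(X,L^n)}+\mathbf E\varepsilon_n .
$$
Apply Lemma 14 along a subsequence realizing the upper limit, and then let $i\to\infty$. For the limit control $L$, we obtain $\limsup_nV^{n,0}\le\mathbf Ef(X,L)\le V$.

Finally, let $r>0$ and $\lambda=r/(r+\rho)$. If $\|x'\|\le r$, then $x''=-(1-\lambda)x'/\lambda$ satisfies $\|x''\|\le\rho$ and $(1-\lambda)x'+\lambda x''=0$. Convexity of $F_n$ therefore gives (8) for the triple $(f_{n,0},f_{n,r},f_{n,-\rho})$. Consequently,
$$
V^{n,0}\ge (V^{n,r})^{1-\lambda}(V^{n,-\rho})^\lambda\ge V^{n,r}(V^{n,-\rho})^\lambda .
$$
Using the deterministic control $l_0$ and Assumption 4, we get
$$
V^{n,-\rho}\ge c_0-\mathbf E\varepsilon_n,\qquad c_0:=\rho\,P(\|X-x_0\|\le\rho)>0 .
$$
Hence $\limsup_nV^{n,r}\le Vc_0^{-\lambda}\le V+r/(\rho c_0)$. ∎

**Lemma 13.** *If $L$ is optimal, then $\mathbf E[f(X,L)\mid\mathcal H_t]=V+\int_0^t\psi\,dY$ for some square-integrable $\mathbb H$-predictable process $\psi$.*

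*Proof.* For $r=0$ and $x'=0$, write the process (5) as
$$
q^n_t=V^{n,0}+\int_0^t\psi^n\,dY-R^n_t .
$$
Here $R^n$ is nondecreasing, $R^n_{0-}=0$, and $R^n$ changes only at grid points. We have $q^n_T\ge f(X,L)-\varepsilon_n$ and $\mathbf Eq^n_T+\mathbf ER^n_T=V^{n,0}$. Optimality and (7) imply that $V^{n,0}\to V$, that $\mathbf ER^n_T\to0$, and that $q^n_T\to f(X,L)$ in $L^1$, hence in $L^2$.

Since $0\le q^n\le1$, we have $\mathbf E[R^n_T-R^n_{t_j-}\mid\mathcal H_{t_j}]\le1$. Therefore
$$
\mathbf E(R^n_T)^2\le2\sum_j\mathbf E\big[\Delta R^n_{t_j}(R^n_T-R^n_{t_j-})\big]\le2\,\mathbf ER^n_T\to0 .
$$
Thus $\int_0^T\psi^n\,dY\to f(X,L)-V$ in $L^2$. The Itô isometry completes the proof. ∎

*Completion of the proof.* Put $p^i_t=\mathbf E[f(X,L^i)\mid\mathcal H_t]$ for $i=0,1$. By Lemma 13, these are continuous martingales starting at $V$. While $p^i>0$, we can write $dp^i=p^i\beta^i\,dY$. Let
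$$
\tau=\inf\{t:p^0_t\ne p^1_t\}\wedge T .
$$
By continuity, $p^0_\tau=p^1_\tau=:p_\tau$. It suffices to show that $\tau=T$ a.s. Nonnegative martingales are absorbed at zero, so $p_\tau>0$ on $\{\tau<T\}$. We therefore fix $\delta>0$ and prove that the event
$$
\Omega_0=\{\tau<T,\ p_\tau\ge\delta\}
$$
is null.

**Step 1. Localization.** Take $\alpha\in(0,\frac12]$ and $s\in(0,1]$. Set $r=2\alpha s$ and $v=v^{n,r}$. The constants $C_1,C_2,C_3$ below do not depend on $\alpha$, $s$ or $n$.

On $\Omega_0$, let $\tau_\alpha$ be the first time $t\ge\tau$, capped at $T$, at which
$$
\|M_t-M_\tau\|\ge\alpha,\quad\text{or}\quad \min(p^0_t,p^1_t)\le\frac\delta2,\quad\text{or}\quad\int_\tau^t\big(|\beta^0|^2+|\beta^1|^2\big)\,dt'\ge\alpha .
$$
Then $\tau_\alpha>\tau$. By the definition of $\tau$,
$$
H_\alpha:=\int_\tau^{\tau_\alpha}|\beta^1-\beta^0|^2\,dt>0\quad\text{a.s. on }\Omega_0, \tag{9}
$$
since otherwise $p^0$ and $p^1$ would agree on $[\tau,\tau_\alpha]$.

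Let $\sigma_n$ be the first time at which $\|M^n_t-M_t\|\ge\alpha/2$ or $\eta^n_t\ge\delta r/4$, with $\inf\varnothing=\infty$. Then $P(\sigma_n\le T)\to0$. Put $\Omega_n=\Omega_0\cap\{\sigma_n>\tau\}\in\mathcal H_\tau$, and write $\mathbf E_n[\,\cdot\,]=\mathbf E[\mathbf 1_{\Omega_n}\,\cdot\,]$.

**Step 2. Interpolation with amplified noise.** For $\theta\in[0,1]$, put
$$
L^\theta=(1-\theta)L^0+\theta L^1,\qquad\beta^\theta=(1-\theta)\beta^0+\theta\beta^1 .
$$
On $\Omega_n$, for $\tau\le t\le\tau_\alpha\wedge\sigma_n$, define
$$
\widetilde M_t=M^n_t+s(M^n_t-M^n_\tau),
$$
$$
D_t(\theta)=r+\log v_t\big(\widetilde M_t,(L^\theta)^{[t]}\big)-(1-\theta)\log p^0_t-\theta\log p^1_t,
\qquad \bar D_t=\int_0^1D_t(\theta)\,d\theta .
$$
On this interval, $\|\widetilde M_t-M^n_t\|\le r$ and $p^i_t-\eta^n_t\ge(1-r/2)p^i_t\ge e^{-r}p^i_t$. Hence (6) gives $D_t(0)\ge0$ and $D_t(1)\ge0$. By Lemma 12, $D_t$ is concave in $\theta$. It follows that
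$$
0\le D_t(\theta)\le2\bar D_t,\qquad\theta\in[0,1]. \tag{10}
$$

To estimate the initial value, let $q=v_\tau(M^n_\tau,(L^\theta)^{[\tau]})$. Log-concavity and (6) give $q\ge p_\tau-\eta^n_\tau$ on the whole probability space. Optional stopping gives $\mathbf Eq\le V^{n,r}$ and $\mathbf Ep_\tau=V$. Thus
$$
\mathbf E(q-p_\tau)^+\le V^{n,r}-V+\mathbf E\varepsilon_n .
$$
On $\Omega_n$ we have $D_\tau(\theta)\le r+(q-p_\tau)^+/\delta$. By (7), for all sufficiently large $n$,
$$
\mathbf E_n\bar D_\tau\le C_1\alpha s. \tag{11}
$$

**Step 3. Dynamics.** For $t\in[t_j,t_{j+1})$, the function
$$
\Psi_t(\theta,y)=\log v_t\big(\widetilde M_t+\kappa_jy,(L^\theta)^{[t]}\big)
$$
is jointly concave. It is smooth in $y$, and its $y$-derivatives are jointly continuous in $(\theta,y)$. Put
$$
a_t(\theta)=\nabla_y\Psi_t(\theta,0),\qquad
\Gamma_t(\theta)=-\Delta_y\Psi_t(\theta,0)\ge0,\qquad
b_t(\theta)=(1+s)a_t(\theta)-\beta^\theta_t .
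$$
For fixed $n$, the process $a$ is bounded. After $\tau$ we have $d\widetilde M=(1+s)\kappa_j\,dY$. Between grid points, Itô's formula and (4) give
$$
dD=b\,dY+\tfrac12\Big(|\beta^\theta|^2+\theta(1-\theta)|\beta^1-\beta^0|^2-|a|^2\Big)dt-\big(s+\tfrac{s^2}2\big)\Gamma\,dt .
$$
At grid points, $D$ can only jump down. Moreover,
$$
|a|^2=(1+s)^{-2}|\beta^\theta+b|^2\ge(1-2s)|\beta^\theta|^2-2|\beta^\theta||b| .
$$
Hence, for each $\theta$, there is a nondecreasing process $R$ such that
$$
dD=b\,dY+(\pi-s\Gamma)\,dt-dR,\qquad
\pi:=s|\beta^\theta|^2+|\beta^\theta||b|+|\beta^1-\beta^0|^2. \tag{12}
$$

**Step 4. A consequence of concavity.** There is a universal constant $C_2$ such that
$$
|\beta^1_t-\beta^0_t|^2\le C_2\Big(\int_0^1|b_t(\theta)|^2\,d\theta+\bar D_t\int_0^1\Gamma_t(\theta)\,d\theta\Big). \tag{13}
$$
To see this, fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. The function
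$$
(\theta',y)\longmapsto-\int\chi(\theta-\theta')\Psi_t(\theta,y)\,d\theta
$$
is smooth and convex near the origin. At the origin:

- its second derivative in $\theta'$ is $-\int\chi''D_t\,d\theta$, because $D_t-\Psi_t(\cdot,0)$ is affine;
- its vector of mixed derivatives is $\int\chi'a_t\,d\theta$;
- its Laplacian in $y$ is $\int\chi\Gamma_t\,d\theta$.

The $2\times2$ principal minors of its Hessian are nonnegative. Summing those that involve $\theta'$ and using $D_t\ge0$, we obtain
$$
\Big|\int\chi'a_t\,d\theta\Big|^2\le\|\chi''\|_\infty\|\chi\|_\infty\,\bar D_t\int_0^1\Gamma_t\,d\theta .
$$
Integration by parts gives
$$
\beta^1_t-\beta^0_t=\int\chi'b_t\,d\theta-(1+s)\int\chi'a_t\,d\theta .
$$
These two relations prove (13).

**Step 5. The main estimate.** Put $\gamma=(2+10C_2)^{-1}$. On $\Omega_n$, let
$$
\sigma=\tau_\alpha\wedge\sigma_n\wedge\inf\{t\ge\tau:\bar D_t\ge\gamma s\}.
$$
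The process $\bar D$ is càdlàg and has no upward jumps. Thus, on $\{\sigma>\tau\}$, we have $\bar D\le\gamma s$ throughout $[\tau,\sigma]$. For a nonnegative integrand $\varphi_t(\theta)$, write
$$
I(\varphi)=\mathbf E_n\int_\tau^\sigma\!\!\int_0^1\varphi_t(\theta)\,d\theta\,dt,
\qquad\text{and put}\qquad
S=\mathbf E_n\bar D_\tau+I(\pi).
$$
By the boundedness of $a$ and the definition of $\tau_\alpha$, the number $S$ is finite and the stochastic integrals below have mean zero.

Integrating (12) and taking expectations gives
$$
\mathbf E_n\bar D_\sigma+sI(\Gamma)\le S. \tag{14}
$$

Next put $c=2\gamma s$. On $\{\sigma>\tau\}$, inequality (10) gives $0\le D\le c$ on $[\tau,\sigma]$. Apply Itô's formula to $(c-D)^2$. The contributions of $\Gamma$, of $R$ and of the jumps are nonnegative, so
$$
\int_\tau^\sigma|b|^2\,dt\le(c-D_\sigma)^2-(c-D_\tau)^2+2c\int_\tau^\sigma\pi\,dt+2\int_\tau^\sigma(c-D_-)\,b\,dY .
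$$
Since $(c-D_\sigma)^2-(c-D_\tau)^2\le2cD_\tau$, we obtain
$$
I(|b|^2)\le4\gamma sS. \tag{15}
$$

Combining (13)–(15) yields
$$
I(|\beta^1-\beta^0|^2)\le C_2\big(4\gamma sS+\gamma sI(\Gamma)\big)\le5C_2\gamma S .
$$
Also $I(|\beta^\theta|^2)\le\alpha$. By the definition of $\pi$ and the Cauchy–Schwarz inequality,
$$
I(\pi)\le\alpha s+2\sqrt{\alpha s\,\gamma S}+5C_2\gamma S\le2\alpha s+(1+5C_2)\gamma S=2\alpha s+\tfrac12S .
$$
Together with (11), this shows that, for all sufficiently large $n$,
$$
S\le C_3\alpha s,\qquad C_3=2C_1+4. \tag{16}
$$

**Step 6. Passage to the limit.** On $\Omega_0\cap\{\sigma_n>T\}$, either $\bar D_\sigma\ge\gamma s$ or $\sigma=\tau_\alpha$. Both $\mathbf E_n\bar D_\sigma$ and $I(|\beta^1-\beta^0|^2)$ are at most $S$. For $\varepsilon>0$ and large $n$, Markov's inequality and (16) give
$$
P\big(\Omega_0\cap\{H_\alpha>\varepsilon\}\big)\le P(\sigma_n\le T)+\frac{C_3\alpha}{\gamma}+\frac{C_3\alpha s}{\varepsilon}.
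$$
The left-hand side does not depend on $n$ or $s$. Let $n\to\infty$, then $s\downarrow0$, and then $\varepsilon\downarrow0$. By (9), $P(\Omega_0)\le C_3\alpha/\gamma$. Since $\alpha$ can be arbitrarily small, $P(\Omega_0)=0$. ∎

### 5.2 Proof of Theorem 9

Sufficiency is part of Theorem 8. Suppose that $u$ is not log-concave. Then there are $x_1<x_0$ and $\lambda\in(0,1)$ such that, with $h_0=x_0-x_1$ and $U(y)=u(x_0-h_0y)$,
$$
U(\lambda)<U(0)^{1-\lambda}U(1)^\lambda .
$$
In particular, $U$ is positive and nonincreasing on $[0,1]$.

For parameters $a,\Lambda>0$ and $\vartheta\in\mathbb R$, take $k=d=m=1$ and
$$
T=2,\quad K=1,\quad X_t=Y_{t\vee1}-Y_1-a,\quad A=\vartheta/a,\quad g=0,\quad G(z)=\Lambda z^-,\quad\zeta=x_0 .
$$
Let $h$ be continuous and nondecreasing, with $h(0)=h_0$ and $h(1)\ge\Lambda|A|$. Assumption 7 holds, with $L=0$ and $\varepsilon=h_0$ in (c).

Every control satisfies
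$$
W^L\ge h_0L_1+\Lambda(X_2+AL_1)^-,
$$
with equality for constant controls. Moreover, $L_1$ is independent of $N:=Y_2-Y_1$. Hence the constant control $y\in[0,1]$ is optimal exactly when $y$ maximizes
$$
j_\vartheta(y)=\frac{\mathbf E\,u\big(x_0-h_0y-\Lambda(N-a+\vartheta y/a)^-\big)}{P(N\ge a)} .
$$

Consider first the functions $y\mapsto U(y)e^{\vartheta y}$. For a sufficiently large $\bar\vartheta$, they have three properties:

1. For every $\vartheta\in[-1,\bar\vartheta]$, the value at $\lambda$ is smaller than the larger of the values at $0$ and $1$.
2. For $\vartheta=-1$, the value at $0$ exceeds the maximum over $[\lambda,1]$.
3. For $\vartheta=\bar\vartheta$, the value at $1$ exceeds the maximum over $[0,\lambda]$.

The gaps in these inequalities are bounded away from zero. As $a\to\infty$,
$$
P(N\ge a-\vartheta y/a)/P(N\ge a)\to e^{\vartheta y}
$$
uniformly on compact sets. Also $u(-\infty)=0$. Choosing first $a$ and then $\Lambda$ large, we can therefore make $j_\vartheta(y)$ uniformly close to $U(y)e^{\vartheta y}$ on $[-1,\bar\vartheta]\times[0,1]$. Properties 1–3 then hold for $j_\vartheta$.

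The function $j_\vartheta$ is upper semicontinuous in $y$. It is continuous in $\vartheta$ uniformly in $y$, because Gaussian shifts are continuous in total variation. Its maxima over $[0,\lambda]$ and $[\lambda,1]$ are therefore attained and continuous in $\vartheta$. By properties 2 and 3, they coincide for some $\vartheta$. By property 1, we obtain optimal constants $y_0<\lambda<y_1$, while $\lambda$ is not optimal.

If the payoffs of $y_0$ and $y_1$ agreed a.s., convexity of the cost and monotonicity of $u$ would make $\lambda$ optimal too. Hence they differ with positive probability. ∎

### 5.3 Proof of Theorem 10

We encode the discrete form of Tsirelson's equation [14, 15] in a convex cost. Take $m=1$, $k=d=4$, $T=K=3$ and
$$
Z=(L^1-L^2,\ L^3-L^4,\ X^3,\ X^4),\qquad X^1=X^2=0 .
$$
In this subsection $t_n=2^{-n}$. For $n\ge0$, let $J_n$ be the closed middle third of $[t_n,t_{n-1}]$. Let $i(n)=1$ for even $n$ and $i(n)=2$ for odd $n$. Put
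$$
\epsilon_n=\operatorname{sgn}(Y_{t_n}-Y_{t_{n+1}}),\qquad\epsilon=\operatorname{sgn}(Y_{5/2}-Y_2).
$$

Let $X^3$ equal $t_n\epsilon_n$ on $J_n$ and vanish at $0$, at every $t_n$ and on $[2,3]$. Interpolate linearly elsewhere. Let $X^4_t=\epsilon(2t-5)^+$. This demand is bounded, continuous and adapted.

The set
$$
\mathcal T=\{(a,a',e):|a-a'|\le1-e,\ |a+a'|\le1+e\}
$$
is convex. For $e=\pm1$, it contains $(a,a',e)$ exactly when $a=ea'$ and $|a|\le1$. Choose continuous functions $0\le\chi_n\le t_n^2$ that are positive exactly on the interior of $J_n$, and put
$$
g(t,z)=\sum_{n\ge0}\chi_n(t)\operatorname{dist}\Big(\Big(\frac{z^{i(n)}}{t_n},\frac{z^{i(n+1)}}{t_{n+1}},\frac{z^3}{t_n}\Big),\mathcal T\Big),
\qquad G(z)=|z^1-z^4| .
$$
Both functions are continuous and are convex in $z$. For $i=1,2$, the unit price of moving $Z^i$ in either direction at time $t$ is
$$
\min\big(1,\operatorname{dist}(t,\{t_n:n\ge0,\ i(n)=i\})\big).
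$$
The payoff is $(1-W^L)^+$.

**An upper bound.** Let $c$ be the cost incurred on $[0,2]$. Moving $Z^1$ after time $2$ has unit price one, so
$$
W^L\ge c+\min(1,|Z^1_2-\epsilon|).
$$
The sign $\epsilon$ is symmetric and independent of $\mathcal H_2$. The expected payoff is therefore at most $1/2$. Equality requires $c=0$ and $|Z^1_2|=1$ a.s.

**The bound is the supremum.** Fix $N$. Put $a_n=0$ for $n>N$, $a_N=1$, and $a_n=\epsilon_na_{n+1}$ for $n<N$. At time $t_n$, move $Z^{i(n)}$ to $t_na_n$. This pure control uses at most $\sum_n(t_n+t_{n+2})<3$ units of fuel, and all its moves are free. Running cost is incurred only on $J_N$ and is at most $t_N^3$. The expected payoff is at least $(1-t_N^3)/2$. Thus the supremum equals $1/2$, and Assumption 7(c) holds.

**The supremum is not attained.** Suppose that a $\mathbb G$-adapted control attains $1/2$. Since $c=0$, the coordinate $Z^i$, $i=1,2$, moves on $(0,2]$ only at the times $t_n$ with $i(n)=i$. Put $a_n=Z^{i(n)}_{t_n}/t_n$. Then $|a_0|=|Z^1_2|=1$. The running cost vanishes, so
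$$
a_n=\epsilon_na_{n+1}\qquad\text{for all }n\ge0 .
$$
Let $\mathcal B_n=\sigma(\xi,\ Y_t-Y_{t_n}:t\ge t_n)$. We have $a_0=\epsilon_0\cdots\epsilon_na_{n+1}$. The signs $\epsilon_0,\dots,\epsilon_{n-1}$ are $\mathcal B_n$-measurable, while $\epsilon_n$ is independent of $\mathcal B_n\vee\sigma(a_{n+1})$. Hence $\mathbf E[a_0\mid\mathcal B_n]=0$.

The $\sigma$-fields $\mathcal B_n$ increase to $\sigma(\xi,Y)$, with respect to which $a_0$ is measurable up to null sets. Thus $a_0=0$, a contradiction. All three parts of the argument remain valid after $g$ and $G$ are truncated at one. ∎

## Appendix

### A.1 Compactness of controls

**Lemma 14.** *Let $L^n$ be controls, and let $U^n$ be random variables on the same bases with values in a fixed compact metric space. Along a subsequence, $(Y,X,L^n,U^n)$ converges in law to some $(Y,X,L,U)$, where $X=\phi(Y)$ and $L$ is a control.*

*Proof.* The law of $(Y,X)$ is fixed and $\mathcal V$ is compact. Prokhorov's theorem gives a limit, which satisfies $X=\phi(Y)$.

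For $t<T$, the increments of $Y$ after $t$ are independent of the restriction of $(Y,\int_0^\cdot L^n_{t'}\,dt')$ to $[0,t]$. Both objects are continuous functions of $(Y,L^n)$, so independence passes to the limit. Thus $Y$ is a Brownian motion in the filtration generated by $(Y,\int_0^\cdot L_{t'}\,dt')$, with $L_T$ added at time $T$. It remains one in the usual augmentation, to which $L$ is adapted by right-continuity. ∎

### A.2 Conditionally independent copies

**Lemma 15.** *Let $Q(Y,dl)$ be the conditional law of a control given $Y$. Then $\int l\,Q(Y,dl)$ is a pure control. If $(L,L')$ has conditional law $Q(Y,\cdot)\otimes Q(Y,\cdot)$ given $Y$, then $L$ and $L'$ are controls on a common basis.*

*Proof.* The increments of $Y$ after $t$ are independent of $\mathcal H_t$. Hence the conditional law of $L_{\cdot\wedge t}$ given $Y$ is $\mathcal F_t$-measurable. The barycenter is therefore $\mathbb F$-adapted. Its paths lie in $\mathcal V$ by dominated convergence.

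The conditional law of $(L_{\cdot\wedge t},L'_{\cdot\wedge t})$ given $Y$ is also $\mathcal F_t$-measurable. It follows that $(Y,L,L')$ stopped at $t$ is independent of the later increments of $Y$. The usual augmentation of the filtration of this triple is the required filtration. ∎
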